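# Domain Generalization: Exact Recovery and the Optimality of T-Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Kakade and Salakhutdinov proposed selecting features by their $T$-statistics across a few random training domains. We ask whether these statistics can identify the optimal predictor exactly, and whether any other method could do so from fewer domains. Suppose that the optimal predictor is invariant, that the residual covariances of the other features are symmetric, and that the $p\times p$ input covariances vary arbitrarily with eigenvalues in $[1,\kappa]$. We show that, as $\kappa$ and $p/\delta$ grow,

$$(1+o(1))\,\frac{\kappa}{2}\,\log\frac p\delta$$

domains are necessary and sufficient for exact recovery with probability $1-\delta$. The number of useful features plays no role. Iterated soft thresholding of the $T$-statistics attains the bound, including the constant. For fixed domains we also locate the point at which finding an invariant predictor becomes intractable. The problem is in P if the unused features have mean-to-deviation ratios bounded by a constant below $2\sqrt\kappa/(\kappa-1)$, and it is NP-hard for every larger constant.

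## 1 Introduction

When training data come from a handful of domains, the number of domains limits what we can learn about a new one. Foster, Kakade and Salakhutdinov [1] treat each domain as a single observation. They compute the covariance of each feature with the current residual in every domain and form the $T$-statistic of these numbers. Their $T$-greedy algorithm then updates the feature with the largest statistic.

A two-feature example shows what this leaves open. Let $\zeta,\zeta'$ be independent and uniform on $[-\frac15,\frac15]$, drawn afresh for each domain $d$, and let

$$
\mathbb E[XX^\top|d]=\begin{pmatrix}a&1\\1&2\end{pmatrix},\qquad 
\mathbb E[XY|d]=\begin{pmatrix}a\\1+\zeta\end{pmatrix},\qquad a=\tfrac52(1+\zeta'). \tag{1}
$$

The optimal weight vector is $(1,0)$, and regressing on the first feature in any one domain returns it exactly. Yet for every number of domains $n\ge2$, $T$-greedy starts with the second feature half of the time, and then almost surely never removes it (see the Appendix).

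In this example the optimal predictor is *invariant*: its residual is uncorrelated, in every domain, with each feature it uses. Finitely many domains might then give zero regret, provided we can find the right subset of features. How many domains does this take, and is the $T$-statistic an efficient way to use them? The subset bound in [1, Corollary 3] does not answer this. It requires $n$ of order $q\log p$ to select $q$ features out of $p$, so it selects fewer features than there are domains.

The search for invariant predictors has since become a subject of its own [2, 3]. The estimator of Fan, Fang, Gu and Zhang [4] needs only a minimal identification condition, but it searches over all subsets. Gu, Fang, Xu, Guo and Fan [5] prove that the problem is NP-hard. They also give a weighted lasso whose weights are computed from all subsets of size at most $k$. It recovers the predictor when each useful feature lies in an invariant subset of that size. Other efficient methods assume additive interventions [6], or that the robust features have the same distribution in every domain [7]. More recent work gives mixed-integer formulations [8], a nonconvex method with conditional global convergence [9], and conditional average-case hardness [10].

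Our assumption is of a different kind. We keep the random domains of [1], with a symmetry condition like theirs, and restrict the input covariances only through their eigenvalues. To our knowledge, neither an efficient exact method nor the optimal number of domains was known in this setting.

The closest method to ours is the Cluster-Lasso of Belloni, Chernozhukov, Hansen and Kozbur [11]. It penalizes each feature by the size of its residual covariances across clusters and re-estimates these penalties iteratively. Our estimator is the fixed point of a centered version of that idea. The analysis in [11] assumes sparsity and penalties of comparable size. Here the penalties of the useful features tend to zero, which is why recovery is exact. Masking gradients that disagree across domains [12] is a related heuristic.

**Our Contributions:** We replace the greedy rule by an equilibrium condition: every selected feature has its $T$-statistic exactly at the significance threshold, and no feature exceeds it.

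- Below an explicit threshold this condition has exactly one solution, which a contraction computes. The solution is the optimal invariant predictor, with probability $1-\delta$, once $n>\frac{(\kappa+1)^2}{2\kappa}\log\frac{2p}\delta$.
- No estimator, whatever its running time, improves the leading constant $\kappa/2$.
- The same threshold separates polynomial time from NP-hardness, which sharpens the hardness theorem of [5].
- Without invariance, each useful feature costs its own variance times $O(\log(p/\delta)/n)$, even when useful features far outnumber domains.

## 2 Setting

Domains $d$ are drawn from a distribution, and each domain specifies a law for $(X,Y)\in\mathbb R^p\times\mathbb R$. The loss is $\mathcal L(w)=\mathbb E(Y-w\cdot X)^2$, averaged over domains as well as examples. We assume it is finite and write $w^*$ for its minimizer. Define

$$\Sigma_d=\mathbb E[XX^\top|d],\qquad b_d=\mathbb E[XY|d],\qquad g_d(w)=b_d-\Sigma_dw .$$

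Thus $g_{d,j}(w)$ is the covariance of feature $j$ with the residual in domain $d$, and $\mathbb E\,g_d(w^*)=0$. As in [1], we observe $(\Sigma_k,b_k)$ exactly for $n$ independent domains $k=1,\dots,n$. We do not assume that $\Sigma=\mathbb E\,\Sigma_d$ is known.

We use three assumptions.

- **(A1) Conditioning.** $I\preceq\Sigma_d\preceq\kappa I$ for every domain.
- **(A2) Symmetry.** $g_d(w^*)$ and $-g_d(w^*)$ have the same distribution.
- **(A3) Invariance.** If $w_j^*\ne0$, then $g_{d,j}(w^*)=0$ almost surely.

An unused feature may therefore be strongly correlated with the residual in every domain, as long as the sign is unpredictable. The matrix $\Sigma_d$ may depend on $g_d(w^*)$ in any way. Our upper bounds need only that each coordinate of $g_d(w^*)$ is symmetric.

Throughout, $p\ge2$, $0<\delta\le\frac12$, and

$$\ell=\log\frac{2p}{\delta},\qquad \gamma=\frac{\kappa-1}{2\sqrt\kappa},\qquad \bar\Sigma=\frac1n\sum_{k=1}^n\Sigma_k .$$

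## 3 Feature Selection and Balanced T-Statistics

For a weight vector $w$, define

$$\hat\mu_j(w)=\frac1n\sum_{k=1}^n g_{k,j}(w),\qquad s_j(w)^2=\frac1n\sum_{k=1}^n\big(g_{k,j}(w)-\hat\mu_j(w)\big)^2 .$$

The statistic used by $T$-greedy is $T_j=\sqrt{n-1}\,\hat\mu_j/s_j$. Since $s_j$ will often vanish, we avoid dividing by it. For $\tau\geq 0$, say that $w$ *passes at level $\tau$* if

$$|\hat\mu_j(w)|\le\tau s_j(w)\quad\text{for all }j.$$

Say that $w$ is *$\tau$-balanced* if it passes and also

$$\hat\mu_j(w)=\tau s_j(w)\,\mathrm{sgn}(w_j)\quad\text{whenever }w_j\ne0 .$$

Finally, $w$ is *invariant* on the training domains if $g_{k,j}(w)=0$ for all $k$ whenever $w_j\neq0$. An invariant $w$ that passes is balanced, because the extra equations read $0=0$.

### 3.1 Exact Recovery

**Theorem 1.** *Assume (A1)–(A3), and let*

$$n>\frac{(\kappa+1)^2}{2\kappa}\,\ell,\qquad \tau=\sqrt{\frac{2\ell}{n-2\ell}} .$$

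*Then there is exactly one $\tau$-balanced vector $\hat w$, and $\hat w=w^*$ with probability at least $1-\delta$.*

The level $\tau$ depends only on $n$, $p$ and $\delta$. There is no condition on the number or size of the nonzero weights, and none on how much the unused features vary. All proofs are in the Appendix. This one rests on a deterministic fact.

**Theorem 2.** *Let $\Sigma_1,\dots,\Sigma_n$ satisfy (A1), and let $b_1,\dots,b_n$ be arbitrary. If $\tau\gamma<1$, there is exactly one $\tau$-balanced vector. If $\tau\gamma\ge1$, there is an instance with $n=p=2$ in which two different invariant vectors are $\tau$-balanced.*

Moving $w$ changes both the means $\hat\mu_j$ and the thresholds $\tau s_j$. Uniqueness holds when the first effect dominates. The comparison is the following form of the Kantorovich inequality [13].

**Lemma 3.** *For $e\in\mathbb R^p$, let $v_j(e)\ge 0$ be given by $v_j(e)^2=\frac1n\sum_k[(\Sigma_k-\bar\Sigma)e]_j^2$. Under (A1),*

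$$\|e\|\,\|v(e)\|\le\gamma\;e^\top\bar\Sigma e .$$

The lemma holds for every $e$, so no union bound over subsets is needed. Randomness enters only through the $p$ statistics at the single point $w^*$.

### 3.2 Subset Selection without Invariance

When (A3) fails, the regret of the same estimator reflects how much each useful feature varies.

**Theorem 4.** *Assume (A1) and (A2). Let $n\ge8\kappa\ell$, and define $\tau$ and $\hat w$ as in Theorem 1. With probability at least $1-2\delta$,*

$$\mathcal L(\hat w)-\mathcal L(w^*)\le\sum_{j=1}^p\min\Big\{86\,s_j(w^*)^2\,\frac{\ell}{n},\ \ 8\kappa\,(w_j^*)^2\Big\}.$$

The right side has the form of the ideal risk of Donoho and Johnstone [14]. A feature costs nothing if its optimal weight is zero or if its residual covariance does not vary.

The bound in [1, Corollary 3] multiplies a sum of $q$ variances by a factor of order $q\log p/n$. Here the factor is of order $\ell/n$, the subset is found by the estimator, and $q$ may exceed $n$. The price is (A1), which [1] does not need. The variances in [1] are those of $b_d$, and they agree with ours (up to the factor $\frac{n}{n-1}$) when $\Sigma_d\equiv I$.

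### 3.3 Practice: The T-Shrinkage Algorithm

Let $\mathrm{soft}(x,\lambda)=\mathrm{sgn}(x)\max\{|x|-\lambda,0\}$. Starting anywhere, the algorithm repeats $w\leftarrow\Phi(w)$, where

$$\Phi_j(w)=\mathrm{soft}\big(w_j+\eta\,\hat\mu_j(w),\ \eta\,\tau s_j(w)\big).$$

This is iterative soft thresholding [15], with thresholds recomputed from the current residual. A feature at zero enters exactly when $|T_j|>\tau\sqrt{n-1}$. A feature whose statistic falls below this value shrinks, so an early mistake can be undone.

**Theorem 5.** *Assume (A1) and $\theta:=\tau\gamma<1$, and let $0<\eta\le(1-\theta)/\kappa$. The fixed points of $\Phi$ are the $\tau$-balanced vectors, and for all $w,w'$,*

$$\|\Phi(w)-\Phi(w')\|\le\big(1-\tfrac12\eta(1-\theta)\big)\|w-w'\| .$$

Each iteration costs $O(np^2)$ operations. If $n$ exceeds the bound of Theorem 1 by a factor $1+\epsilon$ with $0<\epsilon\le1$, then $\theta^2\le1/(1+\epsilon)$. With the largest step size, the error then halves every $O(\kappa/\epsilon^2)$ iterations.

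## 4 Lower Bounds

### 4.1 The Number of Domains

Let $N(p,\kappa,\delta)$ be the least $n$ for which some estimator returns $w^*$ with probability at least $1-\delta$ under every distribution satisfying (A1)–(A3).

**Theorem 6.** *We have $N(p,\kappa,\delta)\ge\log_2\frac p{4\delta}$. There is also an absolute constant $C_0$ such that, whenever $\ell':=\log\frac p{12\delta}\ge2$,*

$$N(p,\kappa,\delta)\ge\big(1-C_0\kappa^{-1/3}\big)\,\frac\kappa2\,\big(\ell'-\sqrt{2\ell'}\big).$$

*Both bounds hold even if the estimator sees the whole law of $(X,Y)$ in each training domain and has only to return the support of $w^*$.*

Together with Theorem 1, this answers our question.

**Corollary 7.** *As $\kappa\to\infty$ and $p/\delta\to\infty$, at any relative rate,*

$$N(p,\kappa,\delta)=(1+o(1))\,\frac\kappa2\,\log\frac p\delta .$$

*Moreover, $N(p,\kappa,\delta)=\Theta(\kappa\log(p/\delta))$ uniformly over $\kappa\ge1$ and $\ell'\ge4$.*

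The hard instances consist of pairs of features. In each pair, either feature alone gives an invariant predictor, so testing subsets for invariance cannot decide between them. The only evidence is that the wrong choice leaves a slightly asymmetric residual covariance. We hide this asymmetry with a discrete version of the $\cos^2$ density, which minimizes Fisher information on an interval [16].

### 4.2 Computation

Theorems 2 and 5 do not need random domains. They find an invariant predictor whenever the unused features have $|\hat\mu_j|\le\tau s_j$ with $\tau<1/\gamma$, even if those features are systematically biased. This range cannot be enlarged.

Fix rationals $\kappa>1$ and $\tau>0$. The problem $\mathrm{INV}(\kappa,\tau)$ takes rational pairs $(\Sigma_k,b_k)_{k\le n}$ satisfying (A1). It asks whether some nonzero invariant $w$ passes at level $\tau$.

**Theorem 8.** *If $\tau<\frac{2\sqrt\kappa}{\kappa-1}$, then $\mathrm{INV}(\kappa,\tau)$ can be decided, and its solution found exactly, in polynomial time. If $\tau>\frac{2\sqrt\kappa}{\kappa-1}$, it is NP-hard. Hardness holds for $n=2$, on instances where every nonzero invariant vector passes at level $\tau$.*

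Encoding satisfiability in the invariance equations of two domains is due to [5]. The new part is that it can be done arbitrarily close to the threshold of Theorem 2.

## 5 Discussion

One inequality, $\tau\gamma<1$, governs uniqueness, computation and the number of domains. Random domains make the optimal predictor pass at a level $\tau\approx\sqrt{2\ell/n}$, and $\gamma\approx\sqrt\kappa/2$ for large $\kappa$. The product falls below one at $n\approx\kappa\ell/2$. Theorem 6 shows that, in the worst case, nothing else in the data allows recovery appreciably earlier.

The results have limits. We have not determined the leading constant of $N$ for fixed $\kappa$, or the complexity at $\tau\gamma=1$, and we report no experiments. The deterministic statements, including the stability bound (3) in the Appendix, apply unchanged to sample moments that satisfy (A1). That requires at least $p$ examples per domain. With fewer examples one would need a version of Lemma 3 restricted to sparse directions.

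## A Appendix

We begin with the deterministic results.

**Proof (of Lemma 3).** By homogeneity take $\|e\|=1$, and put $a=e^\top\bar\Sigma e$. Assumption (A1) gives $\Sigma_k^2\preceq(1+\kappa)\Sigma_k-\kappa I$. Since $\|\bar\Sigma e\|\ge a$,

$$\|v(e)\|^2=\frac1n\sum_k\|\Sigma_ke\|^2-\|\bar\Sigma e\|^2\le(1+\kappa)a-\kappa-a^2
=\gamma^2a^2-\Big(\frac{1+\kappa}{2\sqrt\kappa}\,a-\sqrt\kappa\Big)^2 .$$

The last step uses $1+\gamma^2=(1+\kappa)^2/(4\kappa)$. Hence $\|v(e)\|\le\gamma a$. ∎

For $e=w-w'$ we have $g_k(w')-g_k(w)=\Sigma_ke$. The standard deviation is a seminorm, so

$$\hat\mu(w')-\hat\mu(w)=\bar\Sigma e,\qquad |s_j(w)-s_j(w')|\le v_j(e). \tag{2}$$

**Proof (of Theorem 5).** If $w_j=0$, the equation $\Phi_j(w)=w_j$ says $|\hat\mu_j|\le\tau s_j$. If $w_j\ne0$, it says $\hat\mu_j=\tau s_j\,\mathrm{sgn}(w_j)$. This identifies the fixed points.

The function $\mathrm{soft}$ is 1-Lipschitz in each argument. By (2), with $e=w-w'\neq0$,

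$$\|\Phi(w)-\Phi(w')\|\le\|(I-\eta\bar\Sigma)e\|+\eta\tau\|v(e)\| .$$

Put $a=e^\top\bar\Sigma e/\|e\|^2\ge1$. Using $\bar\Sigma^2\preceq\kappa\bar\Sigma$ and $\sqrt{1+x}\le1+x/2$, the first term is at most $(1-\eta a+\eta^2\kappa a/2)\|e\|$. By Lemma 3, the second is at most $\eta\theta a\|e\|$. The total factor is at most

$$1-\eta a\big(1-\theta-\eta\kappa/2\big)\le1-\tfrac12\eta(1-\theta). \qquad ∎$$

**Proof (of Theorem 2).** The first claim follows from Theorem 5 and the Banach fixed point theorem. For the second, note that $\kappa>1$, and set

$$\alpha=\frac{\kappa+1}2,\quad R=\frac{\kappa-1}2,\quad \beta=\frac{R^2}\alpha,\quad \nu_0=\frac{R\sqrt\kappa}\alpha,\qquad 
G_\pm(\nu)=\begin{pmatrix}\alpha\pm\nu&-\beta\\-\beta&\alpha\mp\nu\end{pmatrix}.$$

From $\alpha^2-R^2=\kappa$ we get $\nu_0^2+\beta^2=R^2$ and $(\alpha-\beta)/\nu_0=1/\gamma$. The eigenvalues of each $G_\pm(\nu)$ are $\alpha\pm\sqrt{\nu^2+\beta^2}$, which equal $1$ and $\kappa$ at $\nu=\nu_0$.

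Take two domains with $\Sigma_\pm=G_\pm(\nu_0)$ and $b_\pm=\Sigma_\pm(1,1)^\top$. At $w=(1,1)$ all residual covariances vanish. At $w=0$ both features have $\hat\mu_j=\alpha-\beta$ and $s_j=\nu_0$. So both vectors are invariant, and both pass when $\tau\gamma\ge1$. ∎

Next come the two statistical upper bounds.

**Proof (of Theorem 1).** The condition on $n$ reads $n>2\ell(1+\gamma^2)$, so $\tau\gamma<1$. Theorem 2 gives existence and uniqueness of $\hat w$.

For independent symmetric $Z_1,\dots,Z_n$ and $t>0$,

$$\Pr\Big[\big(\textstyle\sum_kZ_k\big)^2>t\sum_kZ_k^2\Big]\le2e^{-t/2}.$$

This is Hoeffding's inequality conditional on the $|Z_k|$; see [17, Theorem 2.15] or the appendix of [1]. Apply it to $Z_k=g_{k,j}(w^*)$ with $t=2\ell$, and take a union bound over $j$. With probability at least $1-\delta$,

$$n\,\hat\mu_j(w^*)^2\le2\ell\,\big(s_j(w^*)^2+\hat\mu_j(w^*)^2\big)\quad\text{for all }j .$$

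This says that $w^*$ passes at level $\tau$. By (A3) it is also invariant almost surely. It is then balanced, and so it equals $\hat w$. ∎

**Proof (of Theorem 4).** We first prove a deterministic bound. Suppose $\theta=\tau\gamma<1$, and let $w^\circ$ be any vector that passes at level $\tau$. Put $e=w^\circ-\hat w$. We claim that for every set of features $S$,

$$(1-\theta)\sqrt{e^\top\bar\Sigma e}\ \le\ 2\tau\Big(\sum_{j\in S}s_j(w^\circ)^2\Big)^{1/2}+\sqrt\kappa\,\Big(\sum_{j\notin S}(w^\circ_j)^2\Big)^{1/2}. \tag{3}$$

By (2), $e^\top\bar\Sigma e=\sum_jD_j$, where $D_j=e_j(\bar\Sigma e)_j=e_j(\hat\mu_j(\hat w)-\hat\mu_j(w^\circ))$. There are two cases.

- If $e_j\hat w_j<0$, balance gives $e_j\hat\mu_j(\hat w)=-\tau|e_j|s_j(\hat w)$. Hence
$$D_j\le\tau|e_j|\big(s_j(w^\circ)-s_j(\hat w)\big)\le\tau|e_j|v_j(e).$$
- If $e_j\hat w_j\ge0$, then $|e_j|\le|w_j^\circ|$, so $D_j\le|w_j^\circ|\,|(\bar\Sigma e)_j|$. Since both vectors pass, we also have
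$$D_j\le\tau|e_j|\big(v_j(e)+2s_j(w^\circ)\big).$$

In the second case, use the first bound for $j\notin S$ and the second for $j\in S$. Summing,

$$e^\top\bar\Sigma e\le\tau\|e\|\,\|v(e)\|+2\tau\sum_{j\in S}|e_j|s_j(w^\circ)+\sum_{j\notin S}|w_j^\circ|\,|(\bar\Sigma e)_j| .$$

Now (3) follows from Lemma 3, Cauchy–Schwarz, and the bounds $\|e\|^2\le e^\top\bar\Sigma e$ and $\|\bar\Sigma e\|^2\le\kappa\,e^\top\bar\Sigma e$.

For $n\ge8\kappa\ell$ we have $\tau^2\le8\ell/(3n)\le1/(3\kappa)$ and $\gamma^2\le\kappa/4$. Thus $\theta^2\le1/12$ and $(1-\theta)^2\ge1/2$. As in the previous proof, (A2) implies that $w^*$ passes with probability at least $1-\delta$.

The matrix Chernoff bound [18, Theorem 1.1] implies the following. If $W_1,\dots,W_n$ are independent $p\times p$ matrices with $0\preceq W_k\preceq\kappa I$ and $\mathbb EW_k=I$, then $\lambda_{\min}(\sum_kW_k)\ge n/2$ with probability at least $1-pe^{-n/(8\kappa)}$. Taking $W_k=\Sigma^{-1/2}\Sigma_k\Sigma^{-1/2}$ gives $\Sigma\preceq2\bar\Sigma$ with probability at least $1-\delta/2$.

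On both events, (3) with $w^\circ=w^*$ gives, for every $S$,

$$\mathcal L(\hat w)-\mathcal L(w^*)=e^\top\Sigma e\le32\tau^2\sum_{j\in S}s_j(w^*)^2+8\kappa\sum_{j\notin S}(w_j^*)^2 .$$

Use $32\tau^2\le86\ell/n$ and minimize over $S$. ∎

We turn to the lower bounds.

**Proof (of Theorem 6).** *Step 1: independent blocks.* Suppose a block of features admits two distributions satisfying (A1)–(A3) whose optimal predictors have different supports. Let $\varepsilon_n$ be the Bayes error of testing between them from $n$ domains, under a uniform prior.

Form $B$ independent blocks, with block-diagonal $\Sigma_d$, and choose the hypothesis in each block by a fair coin. Any leftover feature gets variance $1$ and zero covariances. Every resulting distribution satisfies (A1)–(A3). Realize each pair $(\Sigma_d,b_d)$ by $X\sim N(0,\Sigma_d)$ and $Y=(\Sigma_d^{-1}b_d)\cdot X+N(0,1)$, so that the full law carries no further information.

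The posterior is a product over blocks. Hence any estimator finds the support with average probability at most $(1-\varepsilon_n)^B$. Success probability $1-\delta$ therefore forces

$$B\varepsilon_n\le-\log(1-\delta)\le2\delta. \tag{4}$$

For the first bound, use $B=p$ blocks of one feature with $\Sigma_d=1$. Under one hypothesis $b_d\equiv1$, and under the other $b_d$ is a uniform sign. Then $\varepsilon_n=2^{-n-1}$, and (4) gives $n\ge\log_2\frac p{4\delta}$.

*Step 2: a block with two invariant predictors.* By enlarging $C_0$, we may assume that $\kappa$ exceeds any absolute constant. Set

$$\rho=\frac{2\sqrt\kappa}{1+\kappa},\quad K=\lceil\kappa^{1/6}\rceil,\quad M=\Big\lfloor\frac{\pi}{2\arcsin(\rho(1+K^{-2}))}\Big\rfloor,\quad \phi=\frac\pi{2M},\quad m=M-K .$$

Then $\sin\phi\ge\rho(1+K^{-2})$ and $m=\frac\pi4\sqrt\kappa\,(1+O(\kappa^{-1/3}))$.

The domains are indexed by $i\in\{-m+1,\dots,m\}$. Put

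$$t_i=\tan(i\phi),\qquad z_i=\sqrt\kappa\,(t_i,t_{i-1}),\qquad w^+=(1,0),\quad w^-=(0,1),\quad u=w^+-w^- .$$

We need a matrix $\Sigma_i$ satisfying (A1) with $\Sigma_iu=z_i$. Let $r=\cos(i\phi)/\cos((i-1)\phi)$. The identities $1+\tan^2=\sec^2$ and $\tan x-\tan y=\sin(x-y)/(\cos x\cos y)$ give

$$(z_i-u)\cdot(z_i-\kappa u)=\frac{(1+\kappa)\sqrt\kappa}{\cos(i\phi)\cos((i-1)\phi)}\Big[\frac\rho2\Big(r+\frac1r\Big)-\sin\phi\Big].$$

For $|i|\le m$ we have $\cos(i\phi)=\sin((M-|i|)\phi)$ and $M-|i|\ge K$. Since $\sin x/x$ decreases on $(0,\pi/2]$, both $r$ and $1/r$ are at most $(K+1)/K$. So $\frac12(r+1/r)\le1+K^{-2}$, and the bracket is nonpositive.

Equivalently, $\|z_i-\alpha u\|\le R\|u\|$, with $\alpha$ and $R$ as in the proof of Theorem 2. Let $Q_i$ be a reflection taking the direction of $u$ to that of $z_i-\alpha u$ (any reflection if this vector is zero). Then

$$\Sigma_i=\alpha I+\frac{\|z_i-\alpha u\|}{\|u\|}\,Q_i$$

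is symmetric, has eigenvalues in $[1,\kappa]$, and maps $u$ to $z_i$. With $b_i=\Sigma_iw^-+\sqrt\kappa\,(t_i,0)$, we obtain

$$g_i(w^-)=\sqrt\kappa\,(t_i,\,0),\qquad g_i(w^+)=\sqrt\kappa\,(0,\,-t_{i-1}).$$

Define

$$P^-(i)=\frac1m\cos^2\frac{\pi i}{2m},\qquad P^+(i)=\frac1m\cos^2\frac{\pi(i-1)}{2m}.$$

Each sums to one. Under $P^-$ the index $i$ is symmetric about zero, since $P^-(m)=0$. So $g_i(w^-)$ is symmetric, $w^*=w^-$, and (A1)–(A3) hold. Under $P^+$ the same is true of $i-1$ and $w^+$.

*Step 3: the testing error.* By the product formula for cosines,

$$A:=\sum_i\sqrt{P^+(i)P^-(i)}=\frac1{2m}\sum_{i=-m+1}^m\Big(\cos\frac\pi{2m}+\cos\frac{\pi(2i-1)}{2m}\Big)=\cos\frac\pi{2m}.$$

Put $c=1/A-1$. Then $c=\frac2\kappa(1+O(\kappa^{-1/3}))$ and $A\ge e^{-c}$.

Let $P^0=\sqrt{P^+P^-}/A$, and on its support let $\lambda=\frac12\log(P^+/P^-)$. The map $i\mapsto1-i$ exchanges $P^+$ and $P^-$, so $\lambda$ is symmetric under $P^0$. Taking expectations under $P^0$,

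$$1+\tfrac12\mathbb E\lambda^2\le\mathbb E\cosh\lambda=\mathbb Ee^\lambda\le1/A .$$

Thus $\mathbb E\lambda^2\le2c$. Let $\Lambda$ be a sum of $n$ independent copies of $\lambda$, so that $\mathbb E|\Lambda|\le\sqrt{2nc}$. The identity $\min(x,y)=\sqrt{xy}\,e^{-|\log(x/y)|/2}$ and Jensen's inequality give

$$\varepsilon_n=\frac12\sum\min\big\{(P^+)^{\otimes n},(P^-)^{\otimes n}\big\}=\frac12A^n\,\mathbb Ee^{-|\Lambda|}\ge\frac12e^{-nc-\sqrt{2nc}} .$$

Apply (4) with $B=\lfloor p/2\rfloor\ge p/3$. It gives $nc+\sqrt{2nc}\ge\ell'$. Either $nc\ge\ell'$ or $\sqrt{2nc}\le\sqrt{2\ell'}$, and in both cases $nc\ge\ell'-\sqrt{2\ell'}$. Dividing by $c$ finishes the proof. ∎

**Proof (of Theorem 8).** *Below the threshold.* A solution $w$, if one exists, is the unique fixed point of $\Phi$. On its support $S$ it solves the rational system $(\Sigma_1)_{SS}w_S=(b_1)_S$. By Cramer's rule, its nonzero entries have magnitudes in $[2^{-J},2^J]$, for a computable $J$ polynomial in the input length.

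For a fixed rational step size, the contraction factor in Theorem 5 is a constant below one. Rounding errors therefore accumulate by at most a constant factor. Starting at zero, $O(J+\log p)$ iterations at polynomial precision reach a point within $2^{-J}/3$ of $w$. The coordinates exceeding $2^{-J}/2$ in magnitude then form $S$.

Solve the linear system on this set. Check in rational arithmetic that the result is nonzero, is invariant, and satisfies $\hat\mu_j^2\le\tau^2s_j^2$ for all $j$. If the check fails, no solution exists.

*Above the threshold.* We reduce from positive one-in-three satisfiability, which is NP-complete [19]. An instance has a nonempty set $C$ of clauses, each consisting of three distinct variables. We may assume every variable occurs in some clause. The task is to choose a set of variables that meets each clause exactly once.

Take $\alpha,\beta,R,\nu_0$ from the proof of Theorem 2. Since $\tau>1/\gamma=(\alpha-\beta)/\nu_0$, there is a rational $\nu\in(0,\nu_0)$ with $\alpha-\beta\le\tau\nu$. Fix a rational $\epsilon_0$ with

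$$0<\epsilon_0<\min\big\{\nu\beta/\alpha,\ R-\sqrt{\nu^2+\beta^2}\big\},$$

and set $\epsilon=\epsilon_0/(4|C|+3)$.

Call the variables and clauses *nodes*. Define a symmetric matrix $H$ and a vector $h$, indexed by nodes, as follows. For clauses $c,c'$ (possibly equal) and variables $x,x'$,

$$H_{cc'}=4,\quad H_{cx}=\mathbf 1\{x\in c\},\quad H_{xx'}=0,\qquad h_c=4|C|+1,\quad h_x=\#\{c:x\in c\}.$$

Give each node $a$ two features, with weights $(y_a,y_a')$. Define two domains by specifying the residual covariances at each node:

$$g_\pm(w)_a=G_\pm(\nu)\begin{pmatrix}1-y_a\\1-y_a'\end{pmatrix}\pm\epsilon\begin{pmatrix}(h-Hy)_a\\0\end{pmatrix}. \tag{5}$$

This has the form $b_\pm-\Sigma_\pm w$ with rational entries. The matrix $\Sigma_\pm$ is block diagonal with blocks $G_\pm(\nu)$, plus $\pm\epsilon H$ on the first features. The row sums of $H$ are at most $4|C|+3$, so $\|\epsilon H\|\le\epsilon_0$ and (A1) holds.

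Let $w$ be invariant. If $y'_a\ne0$, the second coordinate of (5) vanishes in both domains, which forces $y_a=y'_a=1$. If $y'_a=0$ and $y_a\ne0$, averaging the first coordinate over the two domains gives $1-y_a=\beta/\alpha$. In every case $y_a\in[0,1]$, so $\epsilon|(h-Hy)_a|\le\epsilon_0$ for all $a$.

The case $y_a'=0$, $y_a\ne0$ is now impossible. Indeed, half the difference of the first coordinate between the domains would be $\nu\beta/\alpha+\epsilon(h-Hy)_a>0$. So each node is either *on*, with weights $(1,1)$, or *off*, with weights $(0,0)$. Such a vector is invariant exactly when $(Hy)_a=h_a$ at every node that is on.

Suppose also that $w\ne0$. If a variable is on, its equation forces all its clauses to be on. So some clause $c$ is on, and its equation reads

$$4\cdot\#\{\text{clauses on}\}+\#\{x\in c\text{ on}\}=4|C|+1 .$$

The second count lies in $\{0,1,2,3\}$. Hence all clauses are on, and exactly one variable of $c$ is on. The same equation then holds for every clause, so the variables that are on solve the instance.

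Conversely, given a solution of the instance, turn on its variables and all clauses. Then $Hy=h$ in every coordinate, so $w$ is invariant. By (5), the features of a node that is off have $\hat\mu_j=\alpha-\beta$ and $s_j=\nu$. Hence $w$ passes at level $\tau$. The nonzero invariant vectors thus correspond exactly to the solutions of the instance, and all of them pass. ∎

Finally, we verify the claim made in the Introduction.

**Proof (for example (1)).** Assumptions (A1)–(A3) hold with $\kappa=4$ and $g_d(1,0)=(0,\zeta)$. At $w=0$ the two $T$-statistics are independent and have the same continuous distribution. So $T$-greedy first picks feature 2 with probability $\frac12$. It then sets $w_2=(1+\bar\zeta)/2$, where bars denote averages over the training domains.

Each later step is one of the updates $w_1\leftarrow1-w_2/\bar a$ or $w_2\leftarrow(1+\bar\zeta-w_1)/2$. Hence $w_2$ stays in the orbit of $(1+\bar\zeta)/2$ under the map $x\mapsto\bar\zeta/2+x/(2\bar a)$. Given $\bar a$, each point of this orbit, and its limit, is a strictly increasing affine function of $\bar\zeta$. Since $\bar\zeta$ has a density and is independent of $\bar a$, almost surely none of these countably many values is zero. ∎
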